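# Pellet fuelling with a neuromorphic controller: A short proof of practical stability for a first-order plasma model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frozen fuel pellets raise the density of a tokamak plasma in discrete steps, and a centrifuge can launch them only at periodic instants. For a first-order density model with a constant reference, Jansen, Petri, van Berkel and Heemels showed that an integrate-and-fire controller ultimately bounds the density error by the contribution of one pellet. Their theorem assumes that the reference exceeds this contribution, that the controller starts from zero, and that the launch period and firing threshold satisfy explicit upper bounds. We give a short, self-contained proof under the same assumptions. After a decaying exponential is subtracted from the error, the upper estimate says that a constant level is never exceeded, and this follows from one comparison of integrals. No contraction estimate or count of launches is needed, and the transient bound improves. We also correct one strict inequality in the original statement, which is an equality during the initial decay of a sufficiently overfuelled plasma.

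*Key words:* nuclear fusion; hybrid systems; neuromorphic control; practical stability.

## 1 Introduction

The power produced by a fusion plasma depends on its density, so the particles that escape from a tokamak must be replaced in a controlled way. When frozen pellets supply the fuel, two features shape the control problem:

- *Fixed increments.* A pellet adds a given amount of fuel almost instantly, and the injector cannot take fuel out.
- *Periodic launch slots.* A centrifuge injector offers one opportunity to fire per rotation.

The controller therefore only decides which slots to use, and the closed loop is a hybrid system [3].

Neuromorphic (NM) controllers make this decision by integrating the error and firing when a threshold is reached. Petri et al. [4] proved practical stability for a two-neuron controller that acts on a scalar linear plant and may fire at any time. Jansen et al. adapted this design to pellet fuelling in [2] and compared it with sigma-delta modulation (SDM) in [1]. Their controller tests the threshold only at the launch slots, as in periodic event-triggered control [5]. The analyses in [1], [2] and [4] share one method: bound the time between spikes, deduce a contraction over one firing cycle, and iterate. A recent study of spikes with variable amplitude [6] also follows this route.

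This paper gives a simpler proof of the main result of [1], its Theorem 1, for the whole range of parameters and initial conditions considered there. The proof rests on two observations. First, the upper limit on the threshold in [1] is the integral of the open-loop error that starts at zero. Second, subtracting the decaying initial error leaves the error dynamics unchanged, so the transient and the steady state can be treated together. It then suffices to look at one launch slot, the last one before a supposed violation of the bound.

The model, the tuning conditions and the stability result are due to [1], [2]. So are the idea of allowing one period for the wait after the threshold is reached, and the observation behind the lower bound. Our remaining tools, linear superposition and a first-violation argument, are standard.

Section 2 fixes the notation, and Section 3 recalls the plant and the controller. Section 4 states the theorem and compares the two proofs. Section 5 notes a consequence for SDM, and Section 6 concludes. The proofs are in the appendices and use no result from [1] or [2].

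## 2 Preliminaries

We use the hybrid systems of [3], written as

$$
\dot q=F(q),\quad q\in\mathcal C,\qquad\qquad q^+\in G(q),\quad q\in\mathcal D. \tag{1}
$$

A solution $q(t,j)$ is indexed by the elapsed time $t$ and the number $j$ of jumps so far [3, Definitions 2.3 and 2.6]. It is *maximal* if it cannot be extended, *complete* if its domain $\operatorname{dom}q$ is unbounded, and *$t$-complete* if $t$ is unbounded on $\operatorname{dom}q$.

## 3 Plasma density model and neuromorphic controller

Let $n_e\geqslant0$ be the electron density and $r>0$ a constant reference. The error is $x:=r-n_e\leqslant r$. The density decays with time constant $\tau>0$, and each pellet raises it by $\alpha>0$. The controller of [1] has a membrane potential $\xi\geqslant0$ and a timer $T\geqslant0$. Between launch slots,

$$
\dot x=\frac{r-x}{\tau},\qquad \dot\xi=\max(0,x),\qquad \dot T=1. \tag{2}
$$

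A slot occurs when $T$ reaches the centrifuge period $T_c>0$. The potential is then compared with a threshold $\Delta>0$, which results in a *skip* or a *launch*:

$$
\text{skip:}\qquad (x,\xi,T)^+=(x,\xi,0),\qquad\text{allowed if }\xi\leqslant\Delta, \tag{3}
$$

$$
\text{launch:}\qquad (x,\xi,T)^+=(x-\alpha,0,0),\qquad\text{allowed if }\xi\geqslant\Delta. \tag{4}
$$

Both jumps are allowed when $\xi=\Delta$. Our results hold for either choice.

## 4 Model and analysis of the closed loop

### 4.1 Hybrid model

The state is $q:=(x,\xi,T)\in\mathcal X:=(-\infty,r]\times[0,\infty)^2$. In (1), we take

$$
\mathcal C:=\{q\in\mathcal X:T\leqslant T_c\},\qquad \mathcal D:=\{q\in\mathcal X:T\geqslant T_c\}. \tag{5}
$$

The flow map $F$ is given by (2), and $G(q)$ is the set of successors allowed by (3) and (4). This is the system of [1, Section 5.1].

### 4.2 Main analysis

We first record what the timer implies.

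**Proposition 1.** *Let $q$ be a solution of (1)–(5) with $T(0,0)=0$. Its $j$-th jump, if there is one, occurs at time $jT_c$, and*

$$
jT_c\leqslant t\leqslant(j+1)T_c\qquad\text{for all }(t,j)\in\operatorname{dom}q. \tag{6}
$$

*If $q$ is maximal, it is $t$-complete.*

See Appendix A for the proof. For $r>\alpha$ and an initial error $x_0$, write

$$
\gamma:=\frac{r-\alpha}{r},\qquad \tau_d:=\tau\ln\frac{r}{r-\alpha},\qquad x_{\rm ol}(t):=r-e^{-t/\tau}(r-x_0).
$$

The function $x_{\rm ol}$ is the error in open loop, that is, without pellets.

**Theorem 1.** *Consider (1)–(5) with $\tau>0$, $r>\alpha>0$, and*

$$
0<T_c\leqslant\tau_d,\qquad 0<\Delta\leqslant r\tau_d-r\tau\left(1-\gamma e^{T_c/\tau}\right)-rT_c. \tag{7}
$$

*Let $q$ be any solution with $x(0,0)=x_0\leqslant r$ and $\xi(0,0)=T(0,0)=0$. For all $(t,j)\in\operatorname{dom}q$:*

*(i) $x(t,j)\leqslant\alpha+e^{-t/\tau}\max(0,x_0)$;*

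*(ii) $x(t,j)=x_{\rm ol}(t)$ before the first launch, and $x(t,j)>-\alpha$ after it.*

*In particular,*

$$
\begin{aligned}
-\alpha<x(t,j)&\leqslant\gamma^{\,t/\tau_d-1}x_0+\alpha &&\text{if }x_0>0,\\
\min\bigl(x_{\rm ol}(t),-\alpha\bigr)\leqslant x(t,j)&\leqslant\alpha &&\text{if }x_0\leqslant0,
\end{aligned} \tag{8}
$$

*and the lower bound in the second line is strict if and only if $x_{\rm ol}(t)>-\alpha$. If $q$ is maximal, then $\limsup_{t+j\to\infty}|x(t,j)|\leqslant\alpha$.*

The proof is in Appendix B. The bounds (8) and the ultimate bound are the conclusions of [1, Theorem 1], with the correction in Remark 1 below. Item (i) is stronger than the upper bound for $x_0>0$ in (8), since its transient term is smaller by the factor $\gamma$.

To interpret (7), consider the open-loop error that starts at zero,

$$
\phi(u):=r\left(1-e^{-u/\tau}\right).
$$

This function is strictly increasing, with $\phi(0)=0$ and $\phi(\tau_d)=\alpha$. Since $\int_0^L\phi(u)\,du=rL-r\tau(1-e^{-L/\tau})$ and $e^{-\tau_d/\tau}=\gamma$, the threshold condition in (7) is exactly

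$$
0<\Delta\leqslant\int_0^{\tau_d-T_c}\phi(u)\,du. \tag{9}
$$

Thus the error needs time $\tau_d$ to climb from $0$ to $\alpha$, and the neuron reaches its threshold with at least one centrifuge period to spare.

For instance, the example in [1] has $\alpha=10^{19}\,\mathrm{m^{-3}}$, $r=5\alpha$, $\tau=0.1$ s and $T_c=1/70$ s. The climb takes about $22.3$ ms, of which $14.3$ ms is reserved for the wait for a slot. The integral of $\phi$ over the other $8.0$ ms is about $1.569\cdot10^{16}\,\mathrm{s\,m^{-3}}$, the largest threshold used there.

**Remark 1.** In [1], the lower bound in the second line of (8) is printed as strict at all times. This fails when $x_0\leqslant-\alpha$, because both sides equal $x_0$ at $(t,j)=(0,0)$. Theorem 1 gives strictness at every time at which it is true. The stability conclusion of [1] is unaffected.

### 4.3 Comparing the two proofs

The proof in [1, Appendix B] has five stages:

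1. It computes $x$ and $\xi$ over a firing cycle that starts from an arbitrary positive error.
2. It derives an implicit equation for the length of the cycle, and bounds this length by analysing a transcendental inequality.
3. It shows that the error contracts by the factor $\gamma$ over the cycle.
4. It counts launches to turn the contraction into decay in time.
5. It treats cycles that start from a nonpositive error separately.

Appendix B below works instead with $y:=x-e^{-t/\tau}\max(0,x_0)$ and shows that $y\leqslant\alpha$. The decay is built into $y$, which removes stages 3 and 4. As long as $y\leqslant\alpha$, every cycle starts with $y\leqslant0$, whatever the sign of $x$, which removes stage 5. Finally, $y$ can climb from $0$ to $\alpha$ only along the single curve $\phi$, so stages 1 and 2 reduce to one application of (9).

## 5 Sigma-delta modulation

SDM differs from the NM controller in the value to which $\xi$ is reset at a launch. This value plays almost no part in our proof.

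**Proposition 2.** *Keep the flow (2) and the hypotheses of Theorem 1, but replace the reset $\xi^+=0$ in (4) by any rule with $\xi^+\geqslant0$. Then item (i) still holds. If the rule always gives $\xi^+\in[0,\Delta)$, all conclusions of Theorem 1 hold.*

See Appendix C for the proof. The second case includes the adjusted reset $\xi^+=\xi-\lfloor\xi/\Delta\rfloor\Delta$ of [1, Section 6.3]. The first includes the standard reset $\xi^+=\xi-\Delta$. Under these hypotheses, the integrator wind-up reported in [1] for the standard reset can therefore break only the lower bound on the error.

## 6 Conclusion

For the first-order model and tuning conditions of [1], practical stability of the NM pellet controller follows from two facts. The shifted error cannot climb from $0$ past $\alpha$ without forcing a launch, and a launch can occur only when the error is positive. The argument relies on linear density decay and a fixed pellet size. We have not treated input clipping, preparation times, delays or pellet losses.

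## Appendix A. Proof of Proposition 1

The timer starts at $0$, grows at unit rate, and is reset to $0$ exactly when it reaches $T_c$. This gives the jump times and (6). The flow (2) is globally Lipschitz and preserves $\mathcal X$, so it can always be continued until $T=T_c$. At that point $G(q)$ is a nonempty subset of $\mathcal C$. Hence a maximal solution jumps infinitely often, and it is $t$-complete by (6). ∎

## Appendix B. Proof of Theorem 1

**Upper bound (i).** Define

$$
y(t,j):=x(t,j)-e^{-t/\tau}\max(0,x_0).
$$

Then $y\leqslant x$ and $y(0,0)\leqslant0$. Like $x$, the function $y$ satisfies $\dot y=(r-y)/\tau$ during flow, is unchanged by a skip, and drops by $\alpha$ at a launch.

Suppose that $y(t,j)>\alpha$ for some $(t,j)\in\operatorname{dom}q$, and choose such a point with $j$ minimal. Let jump $i$ be the last launch among the first $j$ jumps, with $i:=0$ if there is none. Then $y(iT_c,i)\leqslant0$. For $i=0$ this is the initial condition, and for $i\geqslant1$ minimality gives $y(iT_c,i)=y(iT_c,i-1)-\alpha\leqslant0$.

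Only skips occur between $(iT_c,i)$ and $(t,j)$. On this stretch, $y$ and $\xi$ are therefore continuous functions of ordinary time, and we omit the jump index. Choose $s\in[iT_c,t)$ with $y(s)=0$, so that $y(u)=\phi(u-s)$ for $u\in[s,t]$. From $\phi(t-s)>\alpha=\phi(\tau_d)$ we get $t-s>\tau_d$, and (6) yields

$$
jT_c-s\;\geqslant\;t-T_c-s\;>\;\tau_d-T_c\;\geqslant\;0.
$$

In particular $j>i$, so jump $j$ is a skip and $\xi(jT_c)\leqslant\Delta$. Using $\xi(s)\geqslant0$, $\dot\xi\geqslant x\geqslant y$ and (9), we obtain

$$
\Delta\;\geqslant\;\xi(jT_c)\;\geqslant\;\int_0^{jT_c-s}\phi(u)\,du\;>\;\int_0^{\tau_d-T_c}\phi(u)\,du\;\geqslant\;\Delta.
$$

This contradiction proves (i).

**Lower bound (ii).** Before the first launch, $x=x_{\rm ol}$ by (2). Initially and just after each launch we have $\xi<\Delta$, while the next launch requires $\xi\geqslant\Delta$. By (2), $x$ must be positive at some moment in between. Since $x\leqslant r$, the error decreases only at launches. Hence $x>0$ just before every launch, and $x>-\alpha$ at all times after the first one.

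**Remaining assertions.** The upper bounds in (8) follow from (i), because $e^{-t/\tau}=\gamma^{t/\tau_d}\leqslant\gamma^{t/\tau_d-1}$. The lower bounds follow from (ii), because $x_{\rm ol}$ is nondecreasing and starts at $x_0$.

If $x_{\rm ol}(t)>-\alpha$, then (ii) gives $x(t,j)>-\alpha$, so the lower bound is strict. If $x_{\rm ol}(t)\leqslant-\alpha$, no launch has occurred yet, since the first one requires $x_{\rm ol}>0$. The lower bound is then an equality.

Finally, a maximal solution is complete by Proposition 1, and $t+j\to\infty$ forces $t\to\infty$ by (6). Since $e^{-t/\tau}\to0$ and $x_{\rm ol}(t)\to r>0$, items (i) and (ii) give $\limsup_{t+j\to\infty}|x(t,j)|\leqslant\alpha$. ∎

## Appendix C. Proof of Proposition 2

Appendix A and the proof of (i) require of the reset only that it keeps $\xi\geqslant0$. The rest of Appendix B requires in addition only that $\xi<\Delta$ just after each launch. ∎
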